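\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Isoperimetric and transportation cost inequalities for the KPZ equation on the whole line $\R$ and for the directed landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u$ solve the stochastic heat equation on $\R$ with linear multiplicative space-time white noise, so that $\log u$ solves the KPZ equation. We prove that the law of $\log u$ on $(0,T]\times\R$ satisfies an isoperimetric inequality and a transportation cost inequality with cost $\min\{r^2,r^{3/2}\}$. Here $r$ is the unweighted uniform distance, measured in units of $(T/2)^{1/3}$. The constants are the same for all $T\ge2$ and all deterministic, positive, non-explosive initial measures. In these units, every $1$-Lipschitz functional deviates from its median by more than $r$ with probability at most $\exp(-(\frac43-o(1))r^{3/2})$. The scale $T^{1/3}$, the exponent $3/2$ and the constant $4/3$ are optimal. The same inequalities hold, on a unit time interval, for the directed landscape and for the KPZ fixed point with deterministic initial data.
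\end{abstract}

\section{Introduction}

Let $U$ be a locally compact separable metric space, and give $C(U)$ the topology of locally uniform convergence. We measure distances in $C(U)$ by $\|f-f'\|_\infty=\sup_U|f-f'|$, which may be infinite. For a Borel set $A\subset C(U)$ put
\[
A_r:=\{f:\ \|f-f'\|_\infty\le r\text{ for some }f'\in A\}.
\]
This set is analytic, hence universally measurable. Write $H(\nu|\mu)$ for relative entropy, and set
\[
\alpha(r):=\min\{r^2,r^{3/2}\},\qquad
\Phi(x)=1-\Phi(-x):=\exp\Big(-\big((\log2)^{2/3}-x\big)^{3/2}\Big)\quad(x\le0).
\]

\begin{definition}
A probability measure $\mu$ on $C(U)$ satisfies the transportation cost inequality $\mathbf T(\kappa)$ if, for every probability measure $\nu$,
\[
\inf_\pi\iint\alpha\big(\|f-f'\|_\infty/\kappa\big)\,\pi(\dd f,\dd f')\le H(\nu|\mu),
\]
where $\pi$ runs over the couplings of $\nu$ and $\mu$. It satisfies the isoperimetric inequality $\mathbf I(\kappa)$ if, for every Borel set $A$ and every $r\ge0$,
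\[
\mu(A_r)\ge\Phi\big(\Phi^{-1}(\mu(A))+r/\kappa\big).
\]
\end{definition}

We study the equation
\begin{equation}\label{SHE}
\frac{\partial u}{\partial t}=\frac12\frac{\partial^2u}{\partial x^2}+u\,\frac{\partial^2W}{\partial t\partial x},\quad t>0,\ x\in\R,\qquad u(0,\cdot)=u_0,
\end{equation}
driven by space-time white noise. The field $\log u$ is the Cole--Hopf solution of the Kardar--Parisi--Zhang (KPZ) equation. Our aim is to prove $\mathbf I(CT^{1/3})$ and $\mathbf T(CT^{1/3})$ for its law on $(0,T]\times\R$, for $T\ge2$, with an absolute constant $C$.

\vskip 0.3cm
The quadratic transportation cost inequality is due to Talagrand \cite{T} for Gaussian measures. It was extended to Wiener space in \cite{FU} and to diffusions in \cite{DGW}. For reaction diffusion equations on an interval it was proved under the uniform metric in \cite{KS} (additive noise) and \cite{SZ} (multiplicative noise); invariant measures are considered in \cite{SZ2}. Li, Shang and Zhang \cite{LSZ}, whose paper is our starting point, treated the whole line. They assume that the noise coefficient is bounded, they use exponentially weighted metrics, and their constants come from Gronwall's inequality and grow at least exponentially in $T$. Inequalities with non-quadratic costs for nonlinear Gaussian functionals, including singular SPDEs on a torus, appear in \cite{GJ,BHT}.

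Equation \eqref{SHE} is the basic example with an unbounded noise coefficient. For it we remove the weights and find the correct dependence on $T$. The quadratic inequality is false here (Remark \ref{optimal}), and $\alpha$ has the fastest possible growth. Our proof uses the linearity of \eqref{SHE} and does not cover general coefficients.

\vskip 0.3cm
The fluctuation scale $T^{1/3}$ was identified in \cite{BQS,ACQ} for special initial data. One-point tail bounds at this scale were proved in \cite{CG1,CG2}, and Ganguly and Hegde \cite{GH} obtained the sharp constant $4/3$ in the upper tail. The bounds of \cite{CG2,GH} for general initial data have constants that depend on growth and non-degeneracy parameters of the data. Wu \cite{W2} used Caffarelli's contraction theorem to control the spatial increments of the narrow wedge solution at a fixed time. The scaling limits are the KPZ fixed point \cite{MQR} and the directed landscape \cite{DOV}. For the latter, upper tail large deviations were found in \cite{DDV}, and sharp variance bounds for the influence of a thin time strip in \cite{Hi}. We know of no earlier isoperimetric, Poincar\'e or transportation cost inequality for these space-time laws at the scale $T^{1/3}$. One consequence of ours is that $\mathrm{Var}\log u(T,x)\le CT^{2/3}$ for $T\ge2$, with a single constant for all deterministic, positive, non-explosive $u_0$.

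\vskip 0.3cm
The Gaussian Poincar\'e inequality gives only a variance of order $T$, so we cannot rely on the size of the derivative of $\log u$ in the noise. We rely on convexity in the noise instead. The main estimate, Proposition \ref{key}, says that an adapted shift of the noise with large energy $k$ moves the logarithm of the fundamental solution by at most about $(T/2)^{1/3}(3k/4)^{2/3}$, at all pairs of endpoints simultaneously. We then switch off gradually the F\"ollmer drift \cite{F,Le} of a given set. Convexity bounds the speed of this motion, and the speed bound gives isoperimetry.

That convexity can upgrade concentration to isoperimetry is the theme of E.~Milman's work \cite{Mi}. There the convexity is a property of the measure, while here it is a property of the map. For a single convex function of a Gaussian vector one can use Ehrhard's inequality, see \cite{V}. Our way of counting tubes in Section \ref{S4} is borrowed from the two-ends argument for the Kakeya problem \cite{Wo}.

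\vskip 0.3cm
Section \ref{S2} contains the statements. Section \ref{S3} derives uniform estimates from known tail bounds, and Section \ref{S4} proves the main estimate. The theorems are proved in Sections \ref{S5} and \ref{S6}, and the corollaries in Section \ref{S7}.

\vskip 0.3cm
Convention on constants. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts. They never depend on $T$ or $u_0$.

\section{Statement of the main results}\label{S2}

Let $p_t(x,y)=(2\pi t)^{-1/2}e^{-(x-y)^2/2t}$. Let $Z(s,x;t,y)$ be the value at $(t,y)$ of the solution of \eqref{SHE} started from $\delta_x$ at time $s$. We use the following hypotheses on initial data.
\begin{itemize}
\item[({\bf H1})] $u_0$ is a deterministic nonzero positive measure with $\int e^{-ax^2}u_0(\dd x)<\infty$ for all $a>0$.
\item[({\bf H2})] $\mathfrak h_0:\R\to[-\infty,\infty)$ is deterministic, upper semicontinuous, not identically $-\infty$, and bounded above by a multiple of $1+|x|$.
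\end{itemize}
Condition ({\bf H1}) describes exactly the positive data for which the solution
\begin{equation}\label{super}
u(t,y)=\int_\R Z(0,x;t,y)\,u_0(\dd x)
\end{equation}
never explodes, see \cite{AJRS}. We write $\mathcal L(s,x;t,y)$ for the directed landscape. Under ({\bf H2}), the KPZ fixed point is $\mathfrak h(t,y)=\sup_x\{\mathfrak h_0(x)+\mathcal L(0,x;t,y)\}$.

In the three theorems below, $(\mu,\beta)$ is any one of the following pairs.
\begin{itemize}
\item[(a)] The law of $\log Z$ on $\{0\le s<t\le T,\ x,y\in\R\}$, with $T\ge2$ and $\beta=(T/2)^{1/3}$.
\item[(b)] The law of $\log u$ on $(0,T]\times\R$ under ({\bf H1}), with $T\ge2$ and $\beta=(T/2)^{1/3}$.
\item[(c)] The law of $\mathcal L$ on $\{0\le s<t\le1,\ x,y\in\R\}$, with $\beta=1$.
\item[(d)] The law of $\mathfrak h$ on $(0,1]\times\R$ under ({\bf H2}), with $\beta=1$.
\end{itemize}

\begin{theorem}\label{iso}
There is an absolute constant $\kappa$ such that $\mu$ satisfies $\mathbf I(\kappa\beta)$.
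\end{theorem}

\begin{theorem}\label{sharp}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every Borel set $A$ with $\mu(A)\ge1/2$ and every $r\ge0$,
\[
1-\mu(A_{\beta r})\le C_\eta\exp\Big(-(1-\eta)\tfrac43r^{3/2}\Big).
\]
\end{theorem}

\begin{theorem}\label{tci}
With $\kappa$ as in Theorem \ref{iso}, $\mu$ satisfies $\mathbf T(30\kappa\beta)$.
\end{theorem}

\begin{corollary}\label{poincare}
Let $Y$ be a field whose law is one of {\rm(a)--(d)}.
\begin{itemize}
\item[(i)] Let $F$ be a real Borel functional with $|F(f)-F(f')|\le\|f-f'\|_\infty$, and let $m$ be a median of $F(Y)$. Then
\[
\PP(|F(Y)-m|>\beta r)\le2C_\eta e^{-(1-\eta)\frac43r^{3/2}},\qquad\mathrm{Var}\,F(Y)\le C\beta^2.
\]
\item[(ii)] Let $X$ be the vector of the values of $Y$ at any $d$ points. Then, for $F\in C_b^1(\R^d)$,
\[
\mathrm{Var}\,F(X)\le4\kappa^2\beta^2\,\E\Big(\sum_{i=1}^d|\partial_iF(X)|\Big)^2.
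\]
\end{itemize}
\end{corollary}

For example, (i) applies to $\log u(T,x)$ and to $\max_{|x|\le R}\log u(T,x)$, with bounds that depend on neither $R$ nor $u_0$. As in \cite{LSZ}, one can also allow random initial values.

\begin{corollary}\label{random}
Let $T\ge2$ and $u_0(\dd x)=e^{f(x)}\dd x$, where $f$ is a random continuous function independent of $W$. Suppose that $u_0$ has the integrability in {\rm({\bf H1})} almost surely. If the law of $f$ satisfies $\mathbf T(\kappa_0)$, then the law of $\log u$ on $[0,T]\times\R$ satisfies $\mathbf T(\kappa_0+30\kappa(T/2)^{1/3})$. Conversely, if the latter law satisfies $\mathbf T(\kappa_1)$, so does the law of $f$.
\end{corollary}

\begin{remark}\label{optimal}
Take $u_0=\delta_0$ and let $m$ be a median of $\log u(T,0)$. By ({\bf F2}) below,
\[
\PP(\log u(T,0)>m+\beta r)=\exp\big(-(\tfrac43+o(1))r^{3/2}\big),\qquad r\to\infty,
\]
uniformly in $T\ge2$. Hence $4/3$ cannot be increased in Theorem \ref{sharp}. Recall also Marton's argument that a transportation cost inequality implies the corresponding tail bound \cite{GL}. It shows that in Theorem \ref{tci}, as in Theorem \ref{iso}, $\beta$ cannot be replaced by $o(\beta)$, nor $3/2$ by a larger exponent. In particular, the quadratic inequality fails for every $T\ge2$.
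\end{remark}

We now fix $T\ge2$, put $\beta=(T/2)^{1/3}\ge1$, and rescale. On $\Delta:=\{\zeta=(s,x;t,y):0\le s\le t\le1,\ x,y\in\R\}$ define
\[
h(\zeta):=\frac1\beta\left[\log\frac{Z(Ts,2\beta^2x;Tt,2\beta^2y)}{p_{T(t-s)}(2\beta^2x,2\beta^2y)}+\frac{T(t-s)}{24}\right],
\]
with $h(\zeta)=0$ if $s=t$. Let $\xi$ be the standard white noise on $[0,1]\times\R$ obtained from $W$ by the same change of variables. Fix an orthonormal basis $(e_i)$ of $L^2([0,1]\times\R)$ consisting of bounded functions, and identify $\xi$ with the sequence $(\xi(e_i))$. Then $h=\mathsf h(\xi)$ for a Borel map $\mathsf h:\R^{\mathbb N}\to C(\Delta)$.

We allow $\xi$ to be a white noise with respect to any filtration $(\mathcal F_t)$ satisfying the usual conditions. A \emph{drift} is a predictable field $g$ whose energy
\[
\mathcal E(g):=\frac12\int_0^1\!\!\int_\R g(r,z)^2\,\dd z\dd r
\]
is finite almost surely. To \emph{stop $g$ at level $k$} is to replace it by $0$ once the energy it has spent reaches $k$. By Girsanov's theorem, the law of $\xi+g$ is absolutely continuous with respect to that of $\xi$. So $h^g:=\mathsf h(\xi+g)$ is well defined.

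The next lemma is the standard entropy representation \cite{F,Le,KS}, applied to a conditioned measure.

\begin{lemma}\label{follmer}
Let the filtration be generated by $\xi$. Let $E$ be an event of $\mathcal F_1$ with $\PP(E)=e^{-k}$, and put $\Q=\PP(\cdot\,|E)$. Under $\Q$ there is a drift $g$ such that $B:=\xi-g$ is a white noise for this filtration and
\[
\int_0^1\!\!\int_\R g\,\dd B+\mathcal E(g)=k\quad\Q\text{-a.s.},\qquad\E^{\Q}\mathcal E(g)=k.
\]
\end{lemma}

\section{Moment estimates}\label{S3}

Put $\mathcal H_t(y)=\log\big(Z(0,0;t,y)/p_t(0,y)\big)+t/24$. Apart from the chaos expansion of $Z$, we use the following four known facts.

\begin{itemize}
\item[({\bf F1})] (\cite[Theorems 2.1 and 2.5, Proposition 2.2]{AJRS}.) The field $h$ is continuous on $\Delta$, and $h(s,\cdot\,;t,\cdot)$ depends only on the noise between times $s$ and $t$. Its law is invariant under time shifts, time reversal, and the shears $(s,x;t,y)\mapsto(s,x+\ell(s);t,y+\ell(t))$ with $\ell$ affine. The Chapman--Kolmogorov equations hold for all arguments simultaneously. That is, for all $s<r<t$,
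\begin{equation}\label{rho}
\rho_\zeta(r,z):=p_v(m,z)\exp\big(\beta[h(s,x;r,z)+h(r,z;t,y)-h(\zeta)]\big)
\end{equation}
is a probability density in $z$, where $m=x+\frac{r-s}{t-s}(y-x)$ and $v=\frac{(r-s)(t-r)}{2\beta(t-s)}\le\frac1{8\beta}$.

\item[({\bf F2})] For $t\le1$ and $\lambda>0$ we have $\PP(|\mathcal H_t(0)|>\lambda t^{1/4})\le Ce^{-c\lambda^{3/2}}$ (\cite{DG}; see \cite[Proposition 2.3]{DZ}). For $t\ge t_0>0$ and $\lambda\ge C_{t_0}$,
\[
\PP\big(\mathcal H_t(0)<-\lambda t^{1/3}\big)\le e^{-c_{t_0}\lambda^{5/2}},\qquad
\Big|\log\PP\big(\mathcal H_t(0)\ge\lambda(t/2)^{1/3}\big)+\tfrac43\lambda^{3/2}\Big|\le C_{t_0}\lambda^{3/4}
\]
(\cite[Theorem 1.1]{CG1} and \cite[Theorem 2]{GH}; our centering changes $\lambda$ by a bounded amount).

\item[({\bf F3})] (\cite[Theorem 1.3]{CGH}.) For $t\ge1$, $|y|\le t^{2/3}$ and $\lambda>0$,
\[
\PP\big(|\mathcal H_t(y)-\mathcal H_t(0)|>\lambda|y|^{1/2}\big)\le Ce^{-c\lambda^{3/2}}.
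\]

\item[({\bf F4})] (\cite{W1}.) As $T\to\infty$, the finite dimensional distributions of $h(s,x;t,y)-\frac{(x-y)^2}{t-s}$, $s<t$, converge to those of $\mathcal L$.
\end{itemize}

Since $h(\zeta)$ has the law of $\mathcal H_{T(t-s)}(0)/\beta$, ({\bf F2}) gives
\begin{align}
\PP\big(|h(\zeta)|>\lambda(t-s)^{1/4}\big)&\le Ce^{-c\lambda^{3/2}},\label{one1}\\
\PP\big(|h(\zeta)|>\lambda\big)&\le C_\eta e^{-(1-\eta)\frac43\lambda^{3/2}}.\label{one2}
\end{align}
For \eqref{one2}, use \eqref{one1} when $t-s$ is below a small absolute constant, and the last two bounds of ({\bf F2}) otherwise.

For $R\ge1$ let $\Delta_R=\{\zeta\in\Delta:|x|,|y|\le R\}$, with the maximum norm of $\R^4$. Let $\Gamma_R$ be the H\"older seminorm of order $1/10$ of $h$ on $\Delta_R$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$.

\begin{lemma}\label{holder}
For all $p\ge1$ and $R\ge1$, $\|\Gamma_R\|_p\le C_pR^2$.
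\end{lemma}

\begin{proof}
We may take $p$ large.

Step 1: space increments. We claim that
\begin{equation}\label{space}
\|\mathcal H_t(y)-\mathcal H_t(0)\|_p\le C_p|y|^{1/2}\qquad\text{for all }t>0,\ y\in\R.
\end{equation}
For $t\ge1$ this follows from ({\bf F3}) if $|y|\le t^{2/3}$, and from ({\bf F2}) and stationarity otherwise. For $t\le1$ put $V(t,y)=Z(0,0;t,y)/p_t(0,y)$. By ({\bf F2}), $V$ and $1/V$ have bounded moments of every order. With $\theta(r)=r(t-r)/t\ge\frac12\min\{r,t-r\}$, the mild equation reads
\[
V(t,y)=1+\int_0^t\!\!\int_\R p_{\theta(r)}(ry/t,z)V(r,z)\,W(\dd r,\dd z).
\]
The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\|V(t,y)-V(t,0)\|_{2p}^2\le C_p\int_0^t\theta(r)^{-1/2}\min\{1,y^2/\theta(r)\}\,\dd r\le C_p|y|.
\]
Now \eqref{space} follows from $|\log a-\log b|\le|a-b|(1/a+1/b)$. By ({\bf F1}), changing $x$ or $y$ by $\delta$ therefore changes $h$ by at most $C_p\delta^{1/2}$ in $L^p$.

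Step 2: time increments. Let $s<t<t+\delta\le1$ and
\[
G(z)=h(s,0;t,z)-h(s,0;t,0)+h(t,z;t+\delta,0),\qquad\tilde G(z)=\delta^{-1/4}G(\delta^{1/2}z).
\]
By \eqref{one1} and Step 1, $\|\tilde G(0)\|_p\le C_p$ and $\|\tilde G(z)-\tilde G(z')\|_p\le C_p|z-z'|^{1/2}$. Kolmogorov's theorem gives $\|\sup_{[j,j+1]}|\tilde G|\|_p\le C_p(1+|j|)^{1/2}$. Summing $p$-th powers over $j\in\mathbb Z$, we find that $K:=\sup_z|\tilde G(z)|/(1+|z|)$ satisfies $\|K\|_p\le C_p$. By \eqref{rho},
\[
h(s,0;t+\delta,0)-h(s,0;t,0)=\beta^{-1}\log\mathbf E\,e^{\beta G(N)},
\]
where $\mathbf E$ integrates a centered Gaussian variable $N$ of variance $v\le\delta/\beta$. We have $|G(N)|\le K\delta^{1/4}+K\delta^{-1/4}|N|$ and $\log\mathbf Ee^{a|N|}\le a\sqrt v+a^2v/2$ for $a\ge0$. With Jensen's inequality for the lower bound, this gives
\[
|h(s,0;t+\delta,0)-h(s,0;t,0)|\le2K\delta^{1/4}+K^2\delta^{1/2}.
\]
By shear invariance, $\|h(s,x;t+\delta,y)-h(s,x;t,y')\|_p\le C_p\delta^{1/4}$ whenever $(t,y')$ lies on the segment from $(s,x)$ to $(t+\delta,y)$.

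Let $|x|,|y|\le R$. If $t-s\ge\delta^{1/2}$, then $|y-y'|\le2R\delta^{1/2}$ and we use Step 1. If $t-s<\delta^{1/2}$, we apply \eqref{one1} to each of the two terms below. In both cases
\[
\|h(s,x;t+\delta,y)-h(s,x;t,y)\|_p\le C_pR\,\delta^{1/8}.
\]

Step 3. Time reversal gives the same bound for increments in $s$. Hence $\|h(\zeta)-h(\zeta')\|_p\le C_pR|\zeta-\zeta'|^{1/8}$ on $\Delta_R$. This remains true if $h$ is extended by $0$ to $s>t$. Divide the space variables by $R$ and apply Kolmogorov's theorem.
\end{proof}

\begin{lemma}\label{sup}
Let
\[
M:=\sup_{\zeta\in\Delta,\ s<t}\frac{|h(\zeta)|}{(t-s)^{1/20}(1+|x|+|y|)},\qquad S:=\sup_{\Delta_1}|h|.
\]
For all $\lambda>0$ and $\eta\in(0,1)$,
\[
\PP(M>\lambda)\le Ce^{-c\lambda^{3/2}},\qquad\PP(S>\lambda)\le C_\eta e^{-(1-\eta)\frac43\lambda^{3/2}}.
\]
\end{lemma}

\begin{proof}
For $\delta\le1$ let $\mathcal N$ be a $\delta$-net of $\Delta_R$ with at most $CR^2\delta^{-4}$ points. When $R=1$ we have $S\le\max_{\mathcal N}|h|+\Gamma_1\delta^{1/10}$. By \eqref{one2} and Lemma \ref{holder},
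\[
\PP(S>\lambda+1)\le C_\eta\delta^{-4}e^{-(1-\eta)\frac43\lambda^{3/2}}+C_p\delta^{p/10}.
\]
Take $\delta=e^{-\eta\lambda^{3/2}}$ and $p=20/\eta$. As $\eta$ is arbitrary, the second bound follows.

Put $\bar h(\zeta)=|h(\zeta)|/(t-s)^{1/20}$, with $0/0=0$. If $t-s\le\delta$, compare $\zeta$ with $(s,x;s,y)$. Otherwise compare it with a nearest point of $\mathcal N$, whose time length is at most $3(t-s)$. This gives $\sup_{\Delta_R}\bar h\le3\max_{\mathcal N}\bar h+\Gamma_R\delta^{1/20}$. By \eqref{one1},
\[
\PP\Big(\sup_{\Delta_R}\bar h>3\lambda+1\Big)\le CR^2\big(\delta^{-4}e^{-c\lambda^{3/2}}+\delta^{1/20}\big).
\]
Taking $\delta=e^{-c\lambda^{3/2}/5}$, we get $\PP(\sup_{\Delta_R}\bar h>\lambda)\le CR^2e^{-c\lambda^{3/2}}$ with new constants. Every $\zeta$ lies in $\Delta_R$ for some integer $1\le R\le1+|x|+|y|$. So $\PP(M>\lambda)\le\sum_{R\ge1}CR^2e^{-c(\lambda R)^{3/2}}$, which proves the first bound.
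\end{proof}

\section{Estimates for adapted shifts of the noise}\label{S4}

Call a drift \emph{bounded} if its energy is bounded by a constant. Call it \emph{simple} if it takes finitely many values in $L^2([0,1]\times\R)$.

\begin{lemma}\label{girs}
Let $g$ be a drift with $\mathcal E(g)\le k$, and let $r\in[0,1]$. Let $D\subset\R^{\mathbb N}$ be a Borel set such that $\{\xi\in D\}$ depends only on the noise after time $r$. Suppose that $\PP(\xi\in D)\le e^{-L}$ with $L>k>0$. Then
\[
\PP(\xi+g\in D\mid\mathcal F_r)\le e^{-(\sqrt L-\sqrt k)^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $g=0$ before time $r$. Let $\tilde\PP$ be the Girsanov measure under which $\tilde\xi=\xi+g$ is a white noise. It agrees with $\PP$ on $\mathcal F_r$. The density $N=\dd\PP/\dd\tilde\PP=\exp(\iint g\,\dd\tilde\xi-\mathcal E(g))$ satisfies $\tilde\E[N^p|\mathcal F_r]\le e^{p(p-1)k}$ for $p>1$. By H\"older's inequality, the conditional probability is at most $\exp(-L+L/p+(p-1)k)$. Take $p=\sqrt{L/k}$.
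\end{proof}

\begin{remark}\label{approx}
If $\mathcal E(g)\le k$, there are simple drifts $g_m$ with $\mathcal E(g_m)\le k$ and $\mathcal E(g_m-g)\to0$ in probability: take elementary predictable approximations and stop them at level $k$. For any sequence of drifts that converges in this sense and has uniformly bounded energy, $h^{g_m}(\zeta)\to h^g(\zeta)$ in probability. Indeed, by Lusin's theorem $\mathsf h(\cdot)(\zeta)$ agrees with a continuous function on $\R^{\mathbb N}$ outside a set of arbitrarily small Gaussian measure. By Lemma \ref{girs}, $\xi+g_m$ and $\xi+g$ fall in that set with uniformly small probability.
\end{remark}

For a drift $f$, define $\rho^f_\zeta$ by \eqref{rho} with $h^f$ in place of $h$. Let $\chi$ be a Brownian bridge from $(s,x)$ to $(t,y)$ with variance parameter $1/(2\beta)$, and let $\mathbf E$ denote its expectation. For $s\le a\le b\le t$, let $\mathbf E^f_\zeta$ denote expectation for the law of $(\chi_a,\chi_b)$ reweighted by
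\[
\exp\big(\beta[h^f(s,x;a,\chi_a)+h^f(a,\chi_a;b,\chi_b)+h^f(b,\chi_b;t,y)-h^f(\zeta)]\big).
\]
This is a two-time marginal of the directed polymer. By ({\bf F1}) it is a probability measure, and its marginal at a time $r\in(s,t)$ has density $\rho^f_\zeta(r,\cdot)$.

\begin{lemma}\label{convex}
Let $f,f'\in L^2([0,1]\times\R)$ be deterministic, let $\theta\in[0,1]$, and fix $\zeta$ with $s<t$. Almost surely,
\begin{align}
h^{\theta f+(1-\theta)f'}(\zeta)&\le\theta h^f(\zeta)+(1-\theta)h^{f'}(\zeta),\label{cvx}\\
h^f(\zeta)-h^{f'}(\zeta)&\le\beta^{-1/2}\int_s^t\!\!\int_\R(f-f')\rho^f_\zeta\,\dd z\dd r.\label{tangent}
\end{align}
If moreover $s\le a\le b\le t$ and $f=f'$ at times in $[s,t]\setminus[a,b]$, then almost surely
\begin{equation}\label{jensen}
h^f(\zeta)-h^{f'}(\zeta)\le\mathbf E^f_\zeta\big[(h^f-h^{f'})(a,\chi_a;b,\chi_b)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Z=\exp(\beta h(\zeta)-T(t-s)/24)$. Its chaos expansion shows that, for bounded $\phi\in L^2$,
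\[
\E\big[\mathcal Ze^{\xi(\phi)-\mathcal E(\phi)}\big]=\mathbf E\exp\Big(\beta^{1/2}\int_s^t\phi(r,\chi_r)\,\dd r\Big).
\]
Put $\phi_i=\beta^{1/2}\int_s^te_i(r,\chi_r)\dd r$. Testing against these exponentials, with $\phi$ in the span of $e_1,\dots,e_N$, gives
\[
\E[\mathcal Z\mid\xi(e_1),\dots,\xi(e_N)]=\mathbf E\exp\sum_{i\le N}\big(\phi_i\,\xi(e_i)-\tfrac12\phi_i^2\big).
\]
The right side is a log-convex function of $(\xi(e_i))_{i\le N}$. It converges to $\mathcal Z$ almost surely. By the Cameron--Martin theorem this convergence persists after any deterministic shift. This proves \eqref{cvx}.

For \eqref{tangent}, the same theorem allows us to assume $f=0$. The chaos expansion shows that $\mathcal Z$ has the square integrable Malliavin derivative $D_{r,z}\mathcal Z=\beta^{1/2}\mathcal Z\rho_\zeta(r,z)\one_{(s,t)}(r)$. (Before rescaling, this is the identity $D_{r,z}Z(s,x;t,y)=Z(s,x;r,z)Z(r,z;t,y)$.) Hence, as $\theta\downarrow0$,
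\[
\theta^{-1}\big(h^{\theta f'}(\zeta)-h(\zeta)\big)\longrightarrow\beta^{-1/2}\int_s^t\!\!\int_\R f'\rho_\zeta\,\dd z\dd r\quad\text{in probability}.
\]
By \eqref{cvx}, the left side is at most $h^{f'}(\zeta)-h(\zeta)$.

Under the last hypothesis, $h^f$ and $h^{f'}$ agree on the time intervals $[s,a]$ and $[b,t]$. Therefore
\[
e^{\beta(h^{f'}-h^f)(\zeta)}=\mathbf E_\zeta^f\,e^{\beta(h^{f'}-h^f)(a,\chi_a;b,\chi_b)},
\]
and Jensen's inequality gives \eqref{jensen}.
\end{proof}

The lemma applies to simple drifts, one value at a time. By Remark \ref{approx}, \eqref{cvx} also holds for all bounded drifts. We come to the main estimate.

\begin{proposition}\label{key}
For every $\eta\in(0,1)$ there is $k_\eta$, independent of $T\ge2$, with the following property. If $k\ge k_\eta$ and $g$ is a drift with $\mathcal E(g)\le k$ almost surely, then
\[
\PP\Big(\sup_\Delta|h^g-h|>(1+\eta)(3k/4)^{2/3}\Big)\le\eta.
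\]
\end{proposition}

Both $h$ and $h^g$ are unbounded on $\Delta$, and $g$ may choose to act where the past noise is exceptional. However, $g$ can spend appreciable energy at two separated times in only a limited number of tubes. Once it has done so in a tube, the future noise there is still typical. We use this on a sequence of scales.

\begin{proof}
By Remark \ref{approx}, applied at finitely many points at a time, we may assume that $g$ is simple. By \eqref{cvx}, $h-h^g\le h^{-g}-h$. So it suffices to show that
\[
\PP\Big(\sup_\Delta(h^g-h)>(1+\eta)(3k/4)^{2/3}\Big)\to0\quad\text{as }k\to\infty,
\]
uniformly in $T$ and $g$. Put $n_0=\lceil\sqrt k\rceil$. Throughout, $k$ is large.

\medskip
Step 1: selection of tubes. Let $\mathbb L$ be the set of lines $\ell(r)=a+br$ with $a,b\in\mathbb Z$, and put $|\ell|=\max\{|a|,|b|\}$. Every affine function is within distance $1$ on $[0,1]$ of the element of $\mathbb L$ obtained by rounding its coefficients. For $r_0\in[0,1]$ let
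\[
\Delta(r_0,\ell)=\{\zeta\in\Delta:\ s\ge r_0,\ |x-\ell(s)|\le1,\ |y-\ell(t)|\le1\}.
\]
Given $n\ge1$ and $\ell\in\mathbb L$, put $\varepsilon=2^{-n}$ and
\[
\mathcal T=\mathcal T_n(\ell)=\{(r,z):|z-\ell(r)|\le2^n\},\qquad I(r)=\int_0^r\!\!\int_\R\one_{\mathcal T}\,g^2.
\]
With $\inf\emptyset=\infty$, define the stopping times
\[
\sigma=\inf\{r\le1:I(r)\ge\varepsilon\},\qquad
\tau=\tau_n(\ell)=\inf\{r\in[\sigma+\varepsilon,1]:I(r)-I(\sigma+\varepsilon)\ge\varepsilon\}.
\]

Consider the measure $\mathfrak m=g^2\dd z\dd r$, of mass at most $2k$. If $\tau_n(\ell)<\infty$, then $\mathfrak m\otimes\mathfrak m$ gives mass at least $\varepsilon^2$ to the pairs of points of $\mathcal T_n(\ell)$ whose times differ by at least $\varepsilon$. Two given points with that time separation lie in $\mathcal T_n(\ell)$ for at most $(4\cdot2^{2n}+1)(2\cdot2^n+1)\le15\cdot2^{3n}$ lines $\ell$: count the slopes, and then the intercepts. Hence
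\[
\#\{\ell:\tau_n(\ell)<\infty\}\le60k^22^{5n}.
\]
Define
\[
\mathcal A_{n-1}=\{(0,\ell):|\ell|\le n\}\ \cup\ \{(\tau_n(\ell),\ell'):\ \tau_n(\ell)<\infty,\ |\ell'-\ell|\le2^{2n+2}\},
\]
where $\ell,\ell'\in\mathbb L$. For $n\ge n_0$ we have $\#\mathcal A_n\le Ck^22^{9n}\le e^{10n}$.

Since $g$ is simple, $\mathcal A_n$ lies in a deterministic finite set of pairs. Moreover $\{(r_0,\ell)\in\mathcal A_n\}\in\mathcal F_{r_0}$. So if $n\ge n_0$ and some events $E_{r_0,\ell}$ satisfy $\PP(E_{r_0,\ell}|\mathcal F_{r_0})\le q$, then
\begin{equation}\label{union}
\PP\big(E_{r_0,\ell}\text{ occurs for some }(r_0,\ell)\in\mathcal A_n\big)\le q\,\E\,\#\mathcal A_n\le qe^{10n}.
\end{equation}

\medskip
Step 2: a good event. For given $n$ and $\ell$, define the simple drifts
\begin{gather*}
g_3=g\one_{\{r>\tau\}},\qquad g_2=g_3+g\one_{\mathcal T}\one_{\{\sigma<r\le\sigma+\varepsilon\}},\qquad
\tilde g=g\one_{\mathcal T}\one_{\{r\le\sigma\text{ or }\sigma+\varepsilon<r\le\tau\}},\\
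g_1=g_2+\tilde g,\qquad g_4=g_2+\varepsilon^{-1/2}\tilde g.
\end{gather*}
Then $g-g_1=g\one_{\mathcal T^c}\one_{\{r\le\tau\}}$ and $\mathcal E(\tilde g)\le\varepsilon$. Since $g_2$ and $\tilde g$ have disjoint supports, each $g_i$ has energy at most $k+1$. For a drift $f$ put
\[
M^f(r_0,\ell)=\sup_{\zeta\in\Delta,\ r_0\le s<t}\frac{|h^f(\zeta)|}{(t-s)^{1/20}(1+|x-\ell(s)|+|y-\ell(t)|)}.
\]
Let $\Omega_1$ be the event that
\begin{equation}\label{good}
M^f(r_0,\ell)\le n^2\quad\text{for all }n>n_0,\ (r_0,\ell)\in\mathcal A_n,\ f\in\{0,g,g_1,g_2,g_3,g_4\},
\end{equation}
where the $g_i$ are those attached to $(n,\ell)$. The variable $M^0(r_0,\ell)$ depends only on the noise after time $r_0$, and it is stochastically dominated by $M$. Also $k+1\le n^2$. By Lemmas \ref{sup} and \ref{girs} and by \eqref{union},
\[
\PP(\Omega_1^c)\le\sum_{n>n_0}6e^{10n}\exp\big(-(cn^{3/2}-n)^2\big),
\]
which tends to $0$ as $k\to\infty$.

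\medskip
Step 3: comparison of two scales. Let
\[
D_n=\max_{(r_0,\ell)\in\mathcal A_n}\ \sup_{\Delta(r_0,\ell)}(h^g-h)\in[0,\infty).
\]
We claim that, almost surely on $\Omega_1$,
\begin{equation}\label{rec}
D_n\le D_{n-1}+Cn^42^{-n/20}\qquad(n>n_0).
\end{equation}
Fix $(r_0,\ell)\in\mathcal A_n$ and $\zeta\in\Delta(r_0,\ell)$. By continuity we may take $\zeta$ rational with $s<t$. Thus Lemma \ref{convex} is used only countably many times.

Let $f$ be one of the six drifts in \eqref{good}. Let $s<r<t$ and write $w=|z-\ell(r)|$. By \eqref{rho} and \eqref{good},
\[
\rho^f_\zeta(r,z)\le p_v(m,z)\,e^{\beta n^2(7+2w)},\qquad|m-\ell(r)|\le1,\quad v\le1/(8\beta).
\]
If $w\ge7n^2$, then $n^2(7+2w)\le w^2$ and $(z-m)^2\ge w^2/2+1$. Since $(2\pi v)^{-1/2}\le e^{1/2v}$, we get $p_v(m,z)\le e^{-2\beta w^2}$. Therefore
\begin{equation}\label{local}
\rho^f_\zeta(r,z)\le e^{-w^2}\ \text{ if }w\ge7n^2,\qquad\text{and}\qquad
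\mathbf E^f_\zeta|\chi_r-\ell(r)|\le Cn^2\ \text{ for }r\in[s,t].
\end{equation}
We pass from $g$ to $0$ in four moves.

(i) The difference $g-g_1$ vanishes on $\mathcal T$, and $2^n\ge7n^2$. By \eqref{tangent}, \eqref{local} and the Cauchy--Schwarz inequality,
\[
(h^g-h^{g_1})(\zeta)\le\sqrt{2k}\,\Big(2\int_{2^n}^\infty e^{-2w^2}\dd w\Big)^{1/2}\le2^{-n}.
\]

(ii) We have $g_1=(1-\sqrt\varepsilon)g_2+\sqrt\varepsilon\,g_4$. By \eqref{cvx} and \eqref{good},
\[
(h^{g_1}-h^{g_2})(\zeta)\le\sqrt\varepsilon\,(h^{g_4}-h^{g_2})(\zeta)\le6n^22^{-n/2}.
\]

(iii) Within $[s,t]$, the drifts $g_2$ and $g_3$ agree outside an interval $[a,b]$ of length at most $\varepsilon$. By \eqref{jensen}, \eqref{good} and \eqref{local},
\[
(h^{g_2}-h^{g_3})(\zeta)\le2n^2\varepsilon^{1/20}\,\mathbf E^{g_2}_\zeta\big[1+|\chi_a-\ell(a)|+|\chi_b-\ell(b)|\big]\le Cn^42^{-n/20}.
\]

(iv) If $\tau\ge t$, then $h^{g_3}(\zeta)=h(\zeta)$. Otherwise put $a=\max\{\tau,s\}$. If $t-a\le\varepsilon$, the argument of (iii) bounds $(h^{g_3}-h)(\zeta)$ by $Cn^42^{-n/20}$. Suppose that $t-a>\varepsilon$. Since $g_3=g$ after time $a$, \eqref{jensen} gives
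\[
(h^{g_3}-h)(\zeta)\le\mathbf E^{g_3}_\zeta\big[(h^g-h)(a,\chi_a;t,y)\big].
\]
When $|\chi_a-\ell(a)|\le2^n$, the line through $(a,\chi_a)$ and $(t,y)$ has slope within $2^{2n+1}$ of that of $\ell$, and intercept within $2^{2n+1}+1$. Rounding it gives $\ell'\in\mathbb L$ with $|\ell'-\ell|\le2^{2n+2}$ and $(a,\chi_a;t,y)\in\Delta(\tau,\ell')$. As $(\tau,\ell')\in\mathcal A_{n-1}$, the integrand is then at most $D_{n-1}$. By \eqref{good} and \eqref{local}, the other values of $\chi_a$ contribute at most
\[
4n^2\int_{2^n}^\infty(2+w)e^{-w^2}\dd w\le2^{-n}.
\]

Adding (i)--(iv) proves \eqref{rec}.

\medskip
Step 4: the first scale. Every $\zeta$ with $s<t$ belongs to some $\Delta(0,\ell)$, and $(0,\ell)\in\mathcal A_n$ for all large $n$. Summing \eqref{rec}, we get on $\Omega_1$
\[
\sup_\Delta(h^g-h)\le D_{n_0}+1\le S^g+S^0+1,\qquad S^f:=\max_{(r_0,\ell)\in\mathcal A_{n_0}}\sup_{\Delta(r_0,\ell)}|h^f|.
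\]
Let $\lambda=(3k/4)^{2/3}$. By Lemma \ref{sup}, $\PP(S>(1+\eta/2)\lambda)\le e^{-(1+\eta/2)k}$ for large $k$. Shear invariance, Lemma \ref{girs} and \eqref{union} give
\[
\PP\big(S^g>(1+\eta/2)\lambda\big)\le\exp\Big(10n_0-k\big(\sqrt{1+\eta/2}-1\big)^2\Big).
\]
Using independence in place of Lemma \ref{girs}, we likewise get $\PP(S^0>\eta\lambda/4)\le Ce^{10n_0-c_\eta k}$. Both bounds tend to $0$, because $n_0\le\sqrt k+1$. Since $1\le\eta\lambda/4$ for large $k$, the proof is complete.
\end{proof}

\section{Proof of Theorems \ref{iso} and \ref{sharp}}\label{S5}

Fix $\zeta_1,\dots,\zeta_d\in\Delta$. Let $\mu_d$ be the law of $X=(h(\zeta_i))_{i\le d}$ on $\R^d$, with the maximum norm. We prove both theorems for $\mu_d$, with constants independent of the points, and then transfer them.

\medskip
Step 1: interpolation. Let $A\subset\R^d$ be a Borel set with $\mu_d(A)=e^{-k}$, $0<k<\infty$. Take $\Q$, $g$ and $B$ from Lemma \ref{follmer} for the event $\{X\in A\}$, and put
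\[
X_\theta=\big(\mathsf h(B+\theta g)(\zeta_i)\big)_{i\le d},\qquad\theta\in\R.
\]
Under $\Q$, the vector $X_0$ has law $\mu_d$, and $X_1\in A$. We claim that, for every Borel set $E$,
\begin{equation}\label{density}
\Q(X_\theta\in E)\le e^{\theta k}\mu_d(E),\qquad0\le\theta\le1.
\end{equation}
By Lemma \ref{follmer},
\[
N_\theta:=\exp\Big(-\theta\iint g\,\dd B-\theta^2\mathcal E(g)\Big)=\exp\big(-\theta k+\theta(1-\theta)\mathcal E(g)\big)\ge e^{-\theta k}.
\]
Girsanov's theorem, applied with $g$ stopped at level $m$, gives
\[
\E^{\Q}\big[N_\theta\one_{\{X_\theta\in E\}}\one_{\{\mathcal E(g)<m\}}\big]\le\mu_d(E).
\]
Letting $m\to\infty$ proves \eqref{density}.

\medskip
Step 2: isoperimetry. Suppose that $k\ge\log2$. Let $\bar g$ be $g$ stopped at level $12k$, so that $\Q(\bar g\ne g)\le1/12$ by Markov's inequality. Apply Proposition \ref{key} under $\Q$ to the noise $B$ and the drifts $\pm2\bar g$, with $\eta=1/12$ and energy bound $\max\{48k,k_{1/12}\}\le Ck$. We obtain an absolute constant $C_1$ and an event $\Omega_2$ with $\Q(\Omega_2)\ge3/4$ on which
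\[
\bar g=g,\qquad\|X_{\pm2}-X_0\|_\infty\le\Lambda:=C_1k^{2/3}.
\]
For an integer $m\ge1$, put $\theta_j=1-\frac{j\log2}{mk}\in[0,1]$, $0\le j\le m$. By \eqref{cvx}, almost surely on $\Omega_2$, each coordinate of $X_\theta$ is convex in $\theta$ on the finite set $\{-2,0,\theta_m,\dots,\theta_0,2\}$. Its slopes within $[0,1]$ are at least its slope on $[-2,0]$, hence at least $-\Lambda/2$. They are at most its slope on $[1,2]$, hence at most $\Lambda+\Lambda/2$. Thus on $\Omega_2$,
\[
\|X_{\theta_j}-X_{\theta_{j-1}}\|_\infty\le r_m:=2C_1k^{-1/3}/m,\qquad1\le j\le m.
\]
By \eqref{density}, $\Q(X_{\theta_m}\in A)\le1/2$. So, with probability at least $1/4$, $\Omega_2$ occurs and there is $j$ with $X_{\theta_{j-1}}\in A$ and $X_{\theta_j}\notin A$. For this $j$,
\[
X_{\theta_j}\in A_{r_m}\setminus A\qquad\text{and}\qquad X_{\theta_{j-1}}\in(A^c)_{r_m}\setminus A^c.
\]
A union bound over $j$ and \eqref{density} show that each of these two sets has $\mu_d$-measure at least
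\[
\frac{e^{-k}}{4m}=\frac{r_m}{8C_1}\,e^{-k}k^{1/3}.
\]

Put $J(v)=\bar v\log^{1/3}(1/\bar v)$, where $\bar v=\min\{v,1-v\}$. Since $r_{m+1}/r_m\to1$, every Borel set $A$ with $0<\mu_d(A)<1$ satisfies
\[
\liminf_{r\downarrow0}\frac{\mu_d(A_r)-\mu_d(A)}r\ge\frac{J(\mu_d(A))}{8C_1}.
\]
Note that $\Phi'=\frac32J(\Phi)$. For compact $A$ of positive measure, the nondecreasing function $r\mapsto\Phi^{-1}(\mu_d(A_r))$ therefore has lower right derivative at least $1/(12C_1)$ wherever it is finite. The increments of a monotone function dominate the integral of its derivative. By inner regularity, $\mu_d$ satisfies $\mathbf I(\kappa)$ with $\kappa=12C_1$.

\medskip
Step 3: the sharp constant. We show that
\begin{equation}\label{third}
\mu_d(A)>1/3\quad\Longrightarrow\quad1-\mu_d(A_r)\le C_\eta e^{-(1-\eta)\frac43r^{3/2}}.
\end{equation}
We may assume that $A$ is compact, that $r$ is large, and that the open set $O=(A_r)^c$ has measure $e^{-k}>0$. By Step 2, $k\to\infty$ as $r\to\infty$, uniformly in all other parameters.

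Apply Step 1 to $O$. Markov's inequality gives $\Q(\mathcal E(g)\le(1+\eta)k)\ge\eta/2$. Now apply Proposition \ref{key}, with $\eta/4$ in place of $\eta$, to $g$ stopped at level $(1+\eta)k$. With probability at least $\eta/4$,
\[
\|X_1-X_0\|_\infty\le\Lambda':=(1+\eta)^2(3k/4)^{2/3}.
\]
Hence $\mu_d(O_{\Lambda'})\ge\eta/4$, and Step 2 gives $\mu_d(O_{\Lambda'+C_\eta})\ge2/3$. This set meets $A$, so $r\le\Lambda'+C_\eta$. In other words,
\[
k\ge\tfrac43(1+\eta)^{-3}(r-C_\eta)^{3/2}.
\]
As $\eta$ is arbitrary, \eqref{third} follows.

\medskip
Step 4: transfer. Both $\mathbf I(\kappa)$ and \eqref{third} need only be checked on compact sets $K$. They are preserved by the following three operations.

First, they pass from the finite dimensional marginals to a law on $C(U)$. Indeed, let $\Pi_d$ be evaluation at the first $d$ points of a dense sequence. By compactness, $K_r$ is the decreasing intersection of the sets $\Pi_d^{-1}((\Pi_dK)_r)$.

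Second, they pass to weak limits $\mu^{(n)}\to\mu$ on $\R^d$. This follows by letting $\delta\downarrow0$ in
\[
\mu(K_{r+\delta})\ge\limsup_n\mu^{(n)}((K_\delta)_r),\qquad\liminf_n\mu^{(n)}(K_\delta)\ge\mu(K).
\]

Third, let $G\subset C(U)$ be a Borel set of full measure that is stable under adding bounded continuous functions. Let $\Psi:G\to\R^d$ be Borel and $L$-Lipschitz for the uniform distances. Then $(\Psi^{-1}A)_r\subset\Psi^{-1}(A_{Lr})$. So the image law has both properties, with distances multiplied by $L$.

By the first operation, the law of $h$ on $C(\Delta)$ has both properties. Finitely many values of $\log Z$ form a $\beta$-Lipschitz function of $h$. So do finitely many values of $\log u$, by \eqref{super} and the positivity of $u_0$. Here $G$ is the set on which those values are finite. The third and first operations now give cases (a) and (b). Case (c) follows from ({\bf F4}) and the second and first operations. Finally, finitely many values of $\mathfrak h$ form a $1$-Lipschitz function of $\mathcal L$, which gives case (d). \hfill$\square$

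\section{Proof of Theorem \ref{tci}}\label{S6}

Theorem \ref{tci} follows from Theorem \ref{iso} and the next lemma. The lemma combines a standard rearrangement with the dual method of Bobkov and G\"otze \cite{BG}.

\begin{lemma}\label{ItoT}
For a probability measure $\mu$ on $C(U)$ and any $\kappa>0$, $\mathbf I(\kappa)$ implies $\mathbf T(30\kappa)$.
\end{lemma}

\begin{proof}
By scaling we take $\kappa=1$. Suppose first that $U$ is finite, so that $C(U)=\R^d$.

Let $\gamma(\dd y)=\frac12e^{-|y|}\dd y$, with distribution function $F_\gamma$, and let $w(y)=\frac1{36}\min\{y^2,|y|\}$. Maurey's inequality \cite{Ma}, together with Jensen's, states that for bounded Borel $\phi$,
\begin{equation}\label{maurey}
\int\exp\Big(\inf_{y'}\{\phi(y')+w(y-y')\}\Big)\gamma(\dd y)\le\exp\int\phi\,\dd\gamma.
\end{equation}
The map $\omega=\Phi^{-1}\circ F_\gamma$ is odd, and $\omega(y)=(y+\log2)^{2/3}-(\log2)^{2/3}$ for $y\ge0$. Hence $|\omega(y)-\omega(y')|\le2\min\{|y-y'|,|y-y'|^{2/3}\}$, and so
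\[
\alpha\big(|\omega(y)-\omega(y')|/30\big)\le4\cdot30^{-3/2}\min\{|y-y'|^2,|y-y'|\}\le w(y-y').
\]

For bounded continuous $\varphi$ on $\R^d$, put $\hat\varphi(x)=\inf_{x'}\{\varphi(x')+\alpha(\|x-x'\|_\infty/30)\}$. Let $\phi$ be a nondecreasing function whose law under $\gamma$ is the law of $\varphi$ under $\mu$. Then $\mu(\varphi\le\phi(y'))\ge\Phi(\omega(y'))$. For $y\ge y'$, enlarge this set by $\omega(y)-\omega(y')$ and use $\mathbf I(1)$. This gives
\[
\mu\big(\hat\varphi\le\phi(y')+w(y-y')\big)\ge F_\gamma(y).
\]
Since $\phi$ is nondecreasing, the infimum in \eqref{maurey} may be restricted to $y'\le y$. It therefore bounds from above the quantile of $\hat\varphi$ at level $F_\gamma(y)$. Consequently $\int e^{\hat\varphi}\dd\mu\le\exp\int\varphi\,\dd\mu$. The entropy inequality yields
\[
\int\hat\varphi\,\dd\nu-\int\varphi\,\dd\mu\le H(\nu|\mu),
\]
and Kantorovich duality gives $\mathbf T(30)$.

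For general $U$, let $\Pi_d$ be as in Section \ref{S5}. The images of $\mu$ under $\Pi_d$ satisfy $\mathbf I(1)$, and projection decreases relative entropy. Lift optimal couplings of the projected measures to couplings $\pi_d$ of $\nu$ and $\mu$. Then
\[
\iint\alpha\big(\|\Pi_jf-\Pi_jf'\|_\infty/30\big)\,\dd\pi_d\le H(\nu|\mu)\qquad\text{for }j\le d.
\]
The sequence $(\pi_d)$ is tight, and any limit point satisfies this bound for every $j$. Let $j\to\infty$ and use monotone convergence.
\end{proof}

\section{Proof of Corollaries \ref{poincare} and \ref{random}}\label{S7}

\noindent\emph{Proof of Corollary \ref{poincare}.}
For (i), apply Theorem \ref{sharp} to $\{F\le m\}$ and $\{F\ge m\}$, and integrate the tail bound.

For (ii), the law $\mu_X$ of $X$ satisfies $\mathbf I(\kappa\beta)$. Since $\frac32(\log2)^{1/3}>1$, the boundary measure of any Borel set $A$ is at least $\min\{\mu_X(A),1-\mu_X(A)\}/(\kappa\beta)$. Cheeger's inequality on metric spaces (see \cite{BH}) gives the Poincar\'e inequality with constant $4\kappa^2\beta^2$. For the maximum norm, the length of the gradient is $\sum_i|\partial_iF|$. \hfill$\square$

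\vskip 0.3cm
\noindent\emph{Proof of Corollary \ref{random}.}
Transportation cost inequalities pass to images under Lipschitz maps, because a density on the image space lifts to a density with the same entropy. Restriction to $t=0$ therefore proves the converse statement.

For the direct statement, the law of $h$ satisfies $\mathbf T(30\kappa)$ by Section \ref{S5} and Lemma \ref{ItoT}. By tensorization \cite{GL}, the law of $(f,h)$ satisfies the transportation cost inequality with cost
\[
\alpha\big(\|f-f'\|_\infty/\kappa_0\big)+\alpha\big(\|h-h'\|_\infty/(30\kappa)\big).
\]
(Tensorize first for the continuous costs involving finitely many points, and pass to the limit as in Lemma \ref{ItoT}.) The field $\log u$ is almost surely continuous on $[0,T]\times\R$ by \cite[Corollary 2.9]{AJRS}. By \eqref{super},
\[
\|\log u-\log u'\|_\infty\le\|f-f'\|_\infty+\beta\|h-h'\|_\infty.
\]
As $\alpha$ is increasing, the cost above dominates $\alpha\big(\|\log u-\log u'\|_\infty/(\kappa_0+30\kappa\beta)\big)$. \hfill$\square$

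\end{document}
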